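# A SHORT PROOF OF THE LOCAL ORDER OF INEXACT FROZEN-JACOBIAN CORRECTIONS AT A SIMPLE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Jaberi, Ismael, Obaid, and Eisa proved that, near a simple root of a $C^3$ system, a Newton predictor followed by $m-1$ frozen-Jacobian blocks of three solves has order at least $3m-1$, provided the relative linear residuals are of first order in the outer error for the predictor and of third order for the corrections. We give a short proof from Taylor's formula. The three solves of a block determine three chord-step errors. These satisfy three linear identities, and each identity gains one power of the outer error. Exact and inexact solves are covered by the same calculation. Under the original assumptions on the inner solver and the level set, we also recover the local and global theorems for the safeguarded method Gain-FJ. The local argument remains valid when the second derivative is only Hölder continuous with exponent $1/2$, and an example shows that the first block can fail to gain three powers for every smaller exponent.

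2020 Mathematics Subject Classification. 65H10; 65F10.

Key words and phrases. nonlinear systems; frozen Jacobian; chord method; inexact Newton methods; order of convergence; finite differences.

## 1. Introduction

We study the iterative solution of

$$F(X)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

on an open set $D$. Vectors carry the Euclidean norm, and linear and bilinear maps carry the induced norms.

A frozen-Jacobian method uses one matrix for several linear solves, which for large systems are usually approximate. The Gain-FJ method of Al-Jaberi, Ismael, Obaid, and Eisa [1] follows an inexact Newton predictor with correction blocks of three solves each. Their main result [1, Theorem 4.9] concerns a simple root of a $C^3$ map. It states that a cycle with $m-1$ blocks has order at least $3m-1$ under first-order predictor forcing and third-order correction forcing. The substance of the result is that each block multiplies the error by a factor of third order in the error at the start of the cycle.

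We prove this by writing the error after a block as a third difference of chord-step errors, taken at almost equally spaced points. A third difference annihilates linear and quadratic terms. Two further identities show that the spacing is close enough to equal.

**1.1. Related work and the closest proof.** The closest work, and the only proof of the inexact theorem known to us, is [1]. Its authors name the scheme of Erfanifar and Hajarian [2] as the motivating construction. The proof in [1] treats the exact block as a map depending on the frozen matrix $A$. It shows that the derivative of this map at the root $\xi$ is $(I-A^{-1}F'(\xi))^3$, and that its second derivative there vanishes when $A=F'(\xi)$. It then extends the estimates to nearby matrices and compares the inexact block with the exact one. The same two cancellations underlie our proof, but we obtain them directly for the computed vectors. Table 1 lists the differences.

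TABLE 1. Steps of the local analysis in [1] and their replacements.

| Step | Argument in [1] | Argument here |
|---|---|---|
| Exact block | Differentiation of the block map and four nested Taylor expansions (Theorem 2.2) | Identities (2.9)–(2.11) |
| Uniformity in the frozen matrix | Bounds on second and third derivatives of the block map over a compact set of matrices (Theorem 2.2) | No separate step |
| Inexact block | Solve-by-solve comparison with an exact block (Lemmas 4.6 and 4.8) | No separate step |
| Predictor | Newton's estimate and a perturbation bound (Lemma 4.7) | Formula (2.5), also used for the block |
| Refresh test | Inverse function theorem and a bi-Lipschitz bound (Proposition 4.10) | Estimate (4.1), also used for the line search |

Several ingredients are classical. The gain of one power per chord step is the basis of Shamanskii's method [3]; see [4, 5]. With $3m-2$ exact solves that method also has order at least $3m-1$, and it needs only a Lipschitz Jacobian. It is a different iteration, however, and Example 5.2 shows that a Lipschitz Jacobian does not suffice for the present one. Controlling a step through its relative linear residual is due to Dembo, Eisenstat, and Steihaug [6]. Local analyses of other high-order methods under reduced smoothness appear, for instance, in [7]. Our global argument is the standard one for Armijo's rule [8, 9].

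**1.2. Contributions.** The algorithm and the convergence statements are those of [1]. We add the following.

(i) We prove the three-power gain and the order bound $3m-1$ by one calculation for exact and inexact solves. This replaces Theorem 2.2, Corollary 2.3, Lemmas 4.6–4.8, and Theorem 4.9 of [1], with no additional hypothesis.

(ii) Under the inner-solver assumption of [1], we shorten the passage to the safeguarded method [1, Proposition 4.10 and Theorem 4.11].

(iii) We show that $1/2$ is the smallest Hölder exponent of $F''$ that guarantees the three-power gain.

Section 2 contains the entire proof of the main theorem. Section 3 describes Gain-FJ, and Section 4 proves its local and global convergence. Sections 5–7 contain the discussion, limitations, and conclusions. No result of [1] is used in any proof.

## 2. Exact and Inexact Frozen-Jacobian Correction Block

Throughout this section, $F(\xi)=0$, the matrix $J_*=F'(\xi)$ is nonsingular, and $F$ is $C^3$ near $\xi$. For an iterate $X_k$ put

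$$e_k=X_k-\xi,\qquad \varepsilon=\|e_k\|,\qquad F_k=F(X_k),\qquad J_k=F'(X_k).$$

**Remark 2.1** (Conventions). All $\mathcal O$-estimates hold for sufficiently small $\varepsilon$. The threshold and the constants depend only on $F$, $\xi$, and the parameters fixed in the statement being proved. They do not depend on the iterate, the stage, or the admissible vectors returned by the linear solver. We write $a\asymp b$ when $a=\mathcal O(b)$ and $b=\mathcal O(a)$. Q-order at least $p$ means $\|e_{k+1}\|=\mathcal O(\|e_k\|^p)$.

**2.1. Predictor, correction formulas, and forcing.** A vector $S$ is a *solve at $W$ with tolerance $\eta\in[0,1)$* if

$$\|F(W)-J_kS\|\le\eta\|F(W)\|. \tag{2.1}$$

Exact solves correspond to $\eta=0$. The predictor is $Z_1=X_k-S_0$, where $S_0$ is a solve at $X_k$. A correction block maps $Z_j$ to $Z_{j+1}$ by

$$U=Z_j-\tfrac13S_1,\qquad V=Z_j-S_2,\qquad Z_{j+1}=Z_j-3S_3, \tag{2.2}$$

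where $S_1,S_2,S_3$ are solves at $Z_j,U,V$, respectively. The $m$-stage cycle sets $X_{k+1}=Z_m$.

For a Jacobian frozen at $Y$, the tolerances proposed in [1] are

$$\eta_{\rm pred}(Y)=\min\{\bar\eta,c_p\theta(Y)\},\qquad \eta_{\rm corr}(Y)=\min\{\bar\eta,c_c\theta(Y)^3\}, \tag{2.3}$$

where $\theta(Y)=\min\{1,\|F(Y)\|/(1+\|F_0\|)\}$, $0<\bar\eta<1$, and $c_p,c_c>0$.

**2.2. Error of one chord step.** For small $w$, Taylor's formula gives

$$F(\xi+w)=J_*w+\tfrac12F''(\xi)[w,w]+\mathcal O(\|w\|^3),\qquad J_k=J_*+\mathcal O(\varepsilon). \tag{2.4}$$

Since $J_*$ is nonsingular, $\|F(\xi+w)\|\asymp\|w\|$ and $J_k^{-1}=\mathcal O(1)$. Define

$$E=J_k^{-1}(J_k-J_*)=\mathcal O(\varepsilon),\qquad Q(w)=-\tfrac12J_k^{-1}F''(\xi)[w,w].$$

By (2.1), a solve at $\xi+w$ with tolerance $\eta$ satisfies $S=J_k^{-1}F(\xi+w)+\mathcal O(\eta\|w\|)$. Hence $S=\mathcal O(\|w\|)$ and

$$w-S=Ew+Q(w)+\mathcal O\big(\|w\|^3+\eta\|w\|\big). \tag{2.5}$$

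The left side is the error that a full chord step from $\xi+w$ would leave.

**2.3. Uniform local gain and fixed-stage order.**

**Theorem 2.2** (Three-power gain). *Fix $C_Z>0$ and $C_c\ge0$. There are $\delta,C_B>0$ with the following property. If $\varepsilon\le\delta$,*

$$\|Z_j-\xi\|\le C_Z\varepsilon^2, \tag{2.6}$$

*and the three solves have tolerances at most $C_c\varepsilon^3$, then all points of the block (2.2) lie in $D$ and*

$$\|Z_{j+1}-\xi\|\le C_B\varepsilon^3\|Z_j-\xi\|. \tag{2.7}$$

*In particular, an input error $\mathcal O(\varepsilon^q)$ with $q\ge2$ becomes $\mathcal O(\varepsilon^{q+3})$.*

*Proof.* Write $Z_j,U,V,Z_{j+1}$ as $\xi+z,\ \xi+u,\ \xi+v,\ \xi+z_+$. A solve at $\xi+w$ is $\mathcal O(\|w\|)$, so $u$, $v$, and $z_+$ are in turn $\mathcal O(\|z\|)$. As $\|z\|=\mathcal O(\varepsilon^2)$, all four points lie in the neighborhood where (2.5) holds.

Let $(w_1,w_2,w_3)=(z,u,v)$ and $g_i=w_i-S_i$. By (2.5),

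$$g_i=Ew_i+Q(w_i)+\mathcal O(\varepsilon^3\|z\|),\qquad Q(w_i)=\mathcal O(\varepsilon^2\|z\|). \tag{2.8}$$

By (2.2), $g_1=3u-2z$, $g_2=u+v-z$, and $3g_3=3v-z+z_+$. These relations give the first equality in each line below, and (2.8) gives the second:

$$3u-2z=g_1=Ez+\mathcal O(\varepsilon^2\|z\|), \tag{2.9}$$

$$z-3u+3v=3g_2-2g_1=E(3u-2z)+\mathcal O(\varepsilon^2\|z\|), \tag{2.10}$$

$$z_+=g_1-3g_2+3g_3=E(z-3u+3v)+\big[Q(z)-3Q(u)+3Q(v)\big]+\mathcal O(\varepsilon^3\|z\|). \tag{2.11}$$

In the last two lines, $E=\mathcal O(\varepsilon)$ acts on the left side of the preceding line. Thus (2.9) is $\mathcal O(\varepsilon\|z\|)$, (2.10) is $\mathcal O(\varepsilon^2\|z\|)$, and the term containing $E$ in (2.11) is $\mathcal O(\varepsilon^3\|z\|)$.

The first two of these bounds also give $u=\frac23z+\mathcal O(\varepsilon\|z\|)$ and $v=\frac13z+\mathcal O(\varepsilon\|z\|)$. Since $Q$ comes from a uniformly bounded bilinear map, the bracket in (2.11) equals

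$$\big(1-3\cdot\tfrac49+3\cdot\tfrac19\big)Q(z)+\mathcal O(\varepsilon\|z\|^2)=0+\mathcal O(\varepsilon^3\|z\|).$$

Therefore $z_+=\mathcal O(\varepsilon^3\|z\|)$. □

**Theorem 2.3** (Main theorem: local order preservation). *Fix $C_0,C_c\ge0$. There are $\delta,C_Z,C_B>0$ such that the following holds for every $m\ge2$. Suppose that $\varepsilon\le\delta$, the predictor has tolerance at most $C_0\varepsilon$, and every correction solve has tolerance at most $C_c\varepsilon^3$. Then the $m$-stage cycle is well defined, every stage point satisfies $\|Z_j-\xi\|\le C_Z\varepsilon^2\le\varepsilon/2$, and*

$$\|X_{k+1}-\xi\|\le C_ZC_B^{m-1}\|X_k-\xi\|^{3m-1}. \tag{2.12}$$

*Consequently, such cycles started within distance $\delta$ of $\xi$ converge to $\xi$ with Q-order at least $3m-1$. The forcing laws (2.3) with $Y=X_k$ meet the tolerance conditions near $\xi$ for suitable $C_0,C_c$.*

*Proof.* Formula (2.5) with $w=e_k$ gives $\|Z_1-\xi\|\le C_Z\varepsilon^2$ for some $C_Z$. Apply Theorem 2.2 with this constant, and decrease $\delta$ until $C_B\delta^3\le1$ and $C_Z\delta\le\frac12$. Then no block increases the error, so (2.6) holds at every stage. Using (2.7) $m-1$ times gives (2.12). Each cycle at least halves the error, which gives convergence. The last assertion follows from $\theta(X_k)\le\|F_k\|=\mathcal O(\varepsilon)$. □

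## 3. The Globalized Adaptive Inexact Method

We now describe Gain-FJ in the form used for the convergence theory of [1]. It uses (2.3) without a lower floor and stops as soon as an evaluated residual is zero. A positive stopping tolerance only truncates the run.

**3.1. Parameters and safeguards.** Fix integers $m_{\max}\ge2$ and $K_{\rm ref}^{\max},N_{\rm ref}^{\max}\ge0$, and numbers

$$\rho_{\rm cont},\chi_{\rm ref}>0,\qquad \rho_{\rm rej},\omega_d>1,\qquad \sigma_d,\beta\in(0,1),\qquad c_A\in(0,\tfrac12).$$

A block with its Jacobian frozen at the anchor $Y$ is monitored by

$$\rho_j=\frac{\|F(Z_{j+1})\|}{\|F(Z_j)\|},\qquad 
\chi_j=\frac{\|F(Z_{j+1})-F(Y)-F'(Y)(Z_{j+1}-Y)\|}{\|F(Z_{j+1})-F(Y)\|}, \tag{3.1}$$

and by the largest Krylov iteration count $K_j$ among its solves. If the second denominator vanishes, $\chi_j$ is $0$ when $Z_{j+1}=Y$ and $+\infty$ otherwise.

With $\Phi=\frac12\|F\|^2$, the tests on the high-order direction $d_k^H$ and on the step length are

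$$F_k^{\mathsf T}J_kd_k^H\le-\sigma_d\|F_k\|^2,\qquad \|d_k^H\|\le\omega_d\|d_k^N\|, \tag{3.2}$$

$$\Phi(X_k+\lambda d_k)\le\Phi(X_k)+c_A\lambda F_k^{\mathsf T}J_kd_k. \tag{3.3}$$

**3.2. Complete algorithm.**

**Algorithm 1** (One outer step of Gain-FJ [1]).

1. Set $Y=X_k$, compute the predictor $Z_1$, and retain $d_k^N=Z_1-X_k$. If this solve fails, report failure.
2. Perform blocks until the current anchor has $m_{\max}$ stage points. After each block, apply the first of the following rules whose condition holds.
   - *Rejection.* If $\rho_j>\rho_{\rm rej}$, go to step 3 without a candidate.
   - *Refresh.* If $\chi_j>\chi_{\rm ref}$ or $K_j>K_{\rm ref}^{\max}$, move the anchor to $Z_{j+1}$ and restart the stage count with a new Jacobian and predictor. If $N_{\rm ref}^{\max}$ refreshes have already occurred, go to step 3 instead.
   - *Continuation.* If $\rho_j>\rho_{\rm cont}$, go to step 3.

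   The construction also ends without a candidate if a residual evaluation or a later solve fails, or if a refreshed predictor increases the residual norm by a factor above $\rho_{\rm rej}$. In all other cases the last stage point is the candidate $\widehat X_{k+1}$.
3. If there is a candidate and $d_k^H=\widehat X_{k+1}-X_k$ satisfies (3.2), set $d_k=d_k^H$. Otherwise set $d_k=d_k^N$.
4. Set $X_{k+1}=X_k+\lambda_kd_k$, where $\lambda_k$ is the first of $1,\beta,\beta^2,\dots$ for which the trial point lies in $D$ and (3.3) holds.

## 4. Convergence Analysis

**4.1. Assumptions.** The first assumption below is [1, Assumption 4.4]. The second combines [1, Assumptions 4.2 and 4.3], omitting their Lipschitz condition on $\nabla\Phi$.

**Assumption 4.1** (Local inner solves). For $X_k\ne\xi$ sufficiently close to $\xi$, every solve attempted before the first refresh meets its tolerance (2.3), and the corresponding blocks have $K_j\le K_{\rm ref}^{\max}$.

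**Assumption 4.2** (Level set and outer solves). The set $\mathcal L_0=\{X\in D:\Phi(X)\le\Phi(X_0)\}$ is compact. For some $\delta_D>0$, its closed $\delta_D$-neighborhood $\mathcal N$ lies in $D$, and $F$ is $C^1$ near $\mathcal N$. On $\mathcal L_0$ we have $\|F'(X)^{-1}\|\le M_J$. Whenever $F_k\neq0$, the outer predictor solve succeeds and $\|F_k+J_kd_k^N\|\le\bar\eta\|F_k\|$.

**4.2. Inactivity of the safeguards and acceptance of the full step.**

**Theorem 4.3** (Local convergence of Gain-FJ). *Let $F$ be $C^3$ near the simple root $\xi$, let Assumption 4.1 hold, and put $p=3m_{\max}-1$. There are $\delta_*,C_\rho,C_H>0$ such that, whenever $0<\varepsilon\le\delta_*$:*

(a) *every block has $\rho_j\le C_\rho\varepsilon^3$, and none of the three rules in step 2 is triggered;*

(b) *unless the method stops at $\xi$, it constructs $m_{\max}$ stage points, selects $d_k^H$, accepts $\lambda_k=1$, and gives $\|e_{k+1}\|\le\min\{C_H\varepsilon^p,\varepsilon/2\}$.*

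*Hence, from any start within distance $\delta_*$ of $\xi$, the method reaches $\xi$ in finitely many steps or converges to it with Q-order at least $p$.*

*Proof.* Until a rule is triggered, the construction is the cycle of Theorem 2.3. Its solves succeed, and its points lie in a neighborhood in which $\xi$ is the only root. Every stage point $Z$, including the predictor, satisfies $Z-\xi=\mathcal O(\varepsilon^2)$. For $d=Z-X_k$, formula (2.4) therefore gives

$$d=-e_k+\mathcal O(\varepsilon^2),\qquad J_kd=-F_k+\mathcal O(\varepsilon^2),\qquad F(Z)=\mathcal O(\varepsilon^2),\qquad \|F_k\|\asymp\varepsilon. \tag{4.1}$$

Thus $\chi_j$ has numerator $\mathcal O(\varepsilon^2)$ and denominator $\asymp\varepsilon$, so $\chi_j=\mathcal O(\varepsilon)$. From (2.7) and $\|F(\xi+w)\|\asymp\|w\|$ we get $\rho_j=\mathcal O(\varepsilon^3)$. Assumption 4.1 bounds $K_j$. Induction over the blocks proves (a).

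Now apply (4.1) to $Z_1$ and $Z_{m_{\max}}$. After division by $\|F_k\|^2$, $\|d_k^N\|$, and $\|F_k\|^2$, respectively, the two tests (3.2) and the test (3.3) for $d_k^H$ with $\lambda=1$ read

$$-1+\mathcal O(\varepsilon)\le-\sigma_d,\qquad 1+\mathcal O(\varepsilon)\le\omega_d,\qquad \mathcal O(\varepsilon^2)\le\tfrac12-c_A+\mathcal O(\varepsilon).$$

All three hold for small $\varepsilon$. Hence $X_{k+1}=Z_{m_{\max}}$, and Theorem 2.3 gives the remaining assertions. □

**4.3. Global residual convergence.** For completeness we also prove [1, Theorem 4.12], by the classical line-search argument.

**Theorem 4.4** (Residual global convergence). *Under Assumption 4.2, every line search terminates and all outer iterates lie in $\mathcal L_0$. Either the method stops at a root, or $\|F_k\|\to0$. Failures of optional solves or of candidate evaluations are allowed.*

*Proof.* Let $X_k\in\mathcal L_0$ and $F_k\ne0$. By the predictor tolerance and (3.2), either choice of direction satisfies

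$$F_k^{\mathsf T}J_kd_k\le-c\|F_k\|^2,\qquad \|d_k\|\le M,$$

where $c=\min\{1-\bar\eta,\sigma_d\}$ and $M=2\omega_dM_J\|F_0\|$.

Fix $\gamma>0$. Since $\nabla\Phi$ is uniformly continuous on the compact set $\mathcal N$, there is $t_\gamma\in(0,\min\{1,\delta_D/M\}]$ such that its values at points of $\mathcal N$ within distance $t_\gamma M$ differ by at most $(1-c_A)c\gamma^2/M$. If $\|F_k\|\ge\gamma$ and $0<\lambda\le t_\gamma$, the trial segment lies in $\mathcal N$, and the mean value theorem gives

$$\Phi(X_k+\lambda d_k)-\Phi(X_k)\le\lambda F_k^{\mathsf T}J_kd_k+\lambda(1-c_A)c\gamma^2\le c_A\lambda F_k^{\mathsf T}J_kd_k.$$

So backtracking ends with $\lambda_k\ge\beta t_\gamma$, and $\Phi$ decreases by at least $c_A\beta t_\gamma c\gamma^2$. Taking $\gamma=\|F_k\|$ shows inductively that every step is defined and remains in $\mathcal L_0$. Since $\Phi\ge0$, for each fixed $\gamma$ only finitely many indices have $\|F_k\|\ge\gamma$. □

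## 5. Discussion

Identity (2.11) explains the coefficients of the block. The vectors $z,u,v,0$ are close to the equally spaced nodes $z,\frac23z,\frac13z,0$, and the chord-step error at the last node is zero. The combination $g_1-3g_2+3g_3$ is the associated third difference. A linear residual of relative size $\mathcal O(\varepsilon^3)$ falls into the remainder of (2.8), which is why inexact solves need no argument of their own.

The proof also shows how much smoothness is needed.

**Remark 5.1** (Reduced smoothness). Theorems 2.2, 2.3, and 4.3 remain true if $F$ is $C^2$ near $\xi$ and $F''$ is Hölder continuous there with exponent $1/2$. In that case $\|w\|^3$ is replaced by $\|w\|^{5/2}$ in (2.4) and (2.5). The predictor estimate and (4.1) are unchanged. So is (2.8), because $\|z\|^{5/2}=\mathcal O(\varepsilon^3\|z\|)$ under (2.6).

**Example 5.2** (The exponent $1/2$ cannot be lowered). Let $n=1$, $\xi=0$, and

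$$F(x)=x+x^2+|x|^s,\qquad 2<s<\tfrac52.$$

Then $F''$ is Hölder continuous with exponent $s-2$. With exact solves, the predictor error is

$$z=\frac{\varepsilon^2+(s-1)\varepsilon^s}{J_k}=(1+o(1))\varepsilon^2,$$

and in the first block $g_i=Ew_i+Q(w_i)-|w_i|^s/J_k$. The last term is $\mathcal O(\varepsilon^2|z|)$, so (2.9), (2.10), and the estimate of the bracket in (2.11) still hold. The identity $z_+=g_1-3g_2+3g_3$ gives

$$z_+=-\frac{|z|^s-3|u|^s+3|v|^s}{J_k}+\mathcal O(\varepsilon^5)=-\big(3^{-s}h(s)+o(1)\big)\varepsilon^{2s},$$

where $h(s)=3^s-3\cdot2^s+3$. We have $h(2)=0$ and $h'(s)=2^s\big((3/2)^s\ln3-\ln8\big)>0$ for $s\ge2$. Hence $h(s)>0$, and the two-stage cycle has order exactly $2s<5$.

In particular, Lipschitz continuity of $F'$, which suffices for the usual chord-step estimates, does not imply Theorem 2.2.

## 6. Limitations

(1) As in [1], the local results concern simple roots and tolerances without a fixed positive floor.

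(2) Theorem 4.3 assumes that the inner solver succeeds within its Krylov threshold. Theorem 4.4 assumes a compact level set on which the Jacobian is uniformly nonsingular.

(3) Example 5.2 concerns the first block. It does not give the smoothness threshold for later blocks, whose inputs are smaller.

(4) Our comparison of proofs is with [1]. We know the construction of [2] only through the account given there.

## 7. Conclusions

Near a simple root of a $C^3$ system, one Taylor expansion and three linear identities prove the three-power gain of the correction block under third-order forcing. With a first-order predictor tolerance, the order bound $3m-1$ follows at once. Under the inner-solver assumption of [1], the single estimate (4.1) and the block estimate carry this bound over to Gain-FJ.
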